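# A short convergence proof for a class of customized proximal point algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Ma and Ni introduced a class of customized proximal point algorithms for linearly constrained convex optimization, with parameters $r,s>0$ and a real scalar $t$. We give a short proof of their global convergence theorem and their nonergodic $O(1/k)$ rate, assuming that a saddle point exists and $rs>\|A^TA\|$. After a shift of the multiplier, an iteration splits the current point into a proximal point and a remainder, and exchanges the dual blocks of the two parts. The contraction property is therefore Moreau's inequality for one convex function, with two terms interchanged. No variational inequality for the saddle point and no monotone operator is needed. The proof covers equality constraints for every $t$, and inequality constraints for $t=1$. The last restriction is necessary: for each $t\ne1$, a one-dimensional example disproves the published statement for inequality constraints.

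**Keywords** Convex optimization · Proximal point algorithm · Linear constraints · Partial inverse

**Mathematics Subject Classification** 65K10 · 90C25 · 90C30

## 1 Introduction

This paper is concerned with the convex program

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\} \tag{1.1}$$

and with its inequality version

$$\min\{\theta(x)\mid Ax\ge b,\ x\in\mathcal X\}. \tag{1.2}$$

Here $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, the set $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and $\theta$ is a closed proper convex function that is finite at some point of $\mathcal X$.

Several methods for (1.1) use $\theta$ only through its proximal operator. Among them are the linearized augmented Lagrangian method (Yang and Yuan 2013), Bregman operator splitting (Zhang et al. 2010), and the customized proximal point algorithms (PPA) of He et al. (2013) and Gu et al. (2014). Ma and Ni (2018) placed these in one class, indexed by a scalar $t$. Their main result, Theorem 4.2, asserts global convergence for the whole class, and their Theorem 5.4 adds a nonergodic rate.

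The shortest earlier route to such results that we know is the preconditioned PPA argument of He and Yuan (2012). Ma and Ni follow it, as do Bai et al. (2019) for a larger class, and Lu and Yang (2023) give a compact version for ergodic rates. That argument forms the primal–dual optimality operator and shows it to be monotone. It then combines the optimality conditions of the two updates into one inclusion involving a coupled matrix $G$, checks that $G$ is positive definite, and derives a contraction inequality from monotonicity. Two other routes are available for the primal–dual hybrid gradient method (PDHG), which corresponds to $t=\pm1$. O'Connor and Vandenberghe (2020) reduce it to Douglas–Rachford splitting, whose convergence theory can then be invoked. Malitsky (2017) eliminates the multiplier, with a longer analysis that also covers degenerate problems.

We obtain the contraction inequality without the optimality operator or the inclusion. In suitable coordinates the metric is block diagonal, and the $x$-step computes the proximal point $p$ of the current iterate $v$ for one fixed convex function. If $v^+$ is the next iterate, the decompositions

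$$v=p+(v-p)\qquad\text{and}\qquad v=v^++(v-v^+)$$

consist of the same four blocks. Moreau's inequality for the first is thus the contraction inequality for the second. The algebra needed to see this is one completed square and one comparison of two quadratics. For (1.2) with $t=1$, two of the blocks are sorted instead of exchanged. From the contraction inequality onward our argument is the classical one, which we write out in full. The ingredients have precedents, credited in Sect. 3.2; our contribution is their combination into a direct proof.

The theorems of Ma and Ni are also stated for (1.2) with arbitrary $t$. We show that this part is false for every $t\neq1$ and indicate a repair. Our proof therefore covers every value of $t$ for which the statements hold.

Section 2 collects two elementary facts. Section 3 recalls and rewrites the algorithms. Convergence is proved in Sect. 4 and the rate in Sect. 5. Section 6 concludes.

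## 2 Preliminaries

Throughout, $r$ and $s$ satisfy

$$r>0,\qquad s>0,\qquad rs>\|A^TA\|. \tag{2.1}$$

We write $e(x)=\frac1s(Ax-b)$ and $\|v\|_H^2=v^THv$. Maxima and minima of vectors are taken componentwise.

### 2.1 Saddle points

Let $\mathcal L(x,\lambda)=\theta(x)-\lambda^T(Ax-b)$. Denote by $\Omega^*$ the set of its saddle points, on $\mathcal X\times\mathbb R^m$ for (1.1) and on $\mathcal X\times\mathbb R^m_+$ for (1.2). Thus $w=(x,\lambda)$ belongs to $\Omega^*$ if and only if

$$x\ \text{minimizes}\ \mathcal L(\cdot,\lambda)\ \text{over}\ \mathcal X, \tag{2.2a}$$

$$e(x)=0\ \ \text{for (1.1)},\qquad \min\{\lambda,e(x)\}=0\ \ \text{for (1.2)}. \tag{2.2b}$$

This is the set $\Omega^*$ of Ma and Ni. We assume that it is nonempty, as any statement of convergence to a point of $\Omega^*$ must. (They infer this from solvability of the primal problem, which in general requires a constraint qualification.)

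### 2.2 Proximal points

Let $H$ be symmetric positive definite and let $h$ be closed, proper and convex. The *proximal point* of $v$ for $(h,H)$ is the unique minimizer of $h(\cdot)+\frac12\|\cdot-v\|_H^2$. The following lemma is due to Moreau (1965).

**Lemma 2.1** *Let $p$ and $p'$ be the proximal points of $v$ and $v'$. Then $p=v$ if and only if $v$ minimizes $h$, and*

$$\|p-p'\|_H^2+\|(v-p)-(v'-p')\|_H^2\le\|v-v'\|_H^2. \tag{2.3}$$

*Proof* Compare the objective values at $p$ and $p+\tau(q-p)$, use the convexity of $h$, divide by $\tau$ and let $\tau\downarrow0$. This gives

$$h(q)\ge h(p)+(q-p)^TH(v-p)\qquad\text{for all }q.$$

Hence $p=v$ implies that $v$ minimizes $h$, and the converse is clear from the definition. Now take $q=p'$ and add the inequality with the two points interchanged. We find that $p-p'$ and $(v-p)-(v'-p')$ have a nonnegative $H$-inner product. Their sum is $v-v'$, so (2.3) follows. □

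## 3 Algorithm

### 3.1 Customized PPA

**Algorithm 1** (Ma and Ni 2018, for (1.1)). Fix $t\in\mathbb R$. Given $w=(x,\lambda)$, compute $w^+=(x^+,\lambda^+)$ by

$$x^+=\operatorname*{argmin}_{u\in\mathcal X}\Big\{\theta(u)+\frac r2\Big\|u-x-\frac1rA^T\big(\lambda-(1-t)e(x)\big)\Big\|^2\Big\}, \tag{3.1a}$$

$$\lambda^+=\lambda-(1+t)e(x^+)+t\,e(x). \tag{3.1b}$$

The iterates are $w^{k+1}=(w^k)^+$, with $w^0\in\mathbb R^n\times\mathbb R^m$ arbitrary.

Ma and Ni measure distances with the matrix $G$ below. We use the block diagonal matrix $H$, which is positive definite by (2.1):

$$G=\begin{pmatrix}rI+\frac{t^2-1}{s}A^TA&tA^T\\ tA&sI\end{pmatrix},\qquad H=\begin{pmatrix}D&0\\0&sI\end{pmatrix},\qquad D=rI-\frac1sA^TA.$$

To $w=(x,\lambda)$ we associate

$$v=(x,y),\qquad y=\lambda+t\,e(x). \tag{3.2}$$

This is an invertible affine change of variables, and $v^+$, $v'$ denote the images of $w^+$, $w'$. Completing the square gives $\|(\xi,\eta)\|_G^2=\|\xi\|_D^2+s\|\eta+\frac tsA\xi\|^2$. Hence $G$ is positive definite and

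$$\|w-w'\|_G=\|v-v'\|_H. \tag{3.3}$$

In the new variables, (3.1b) reads

$$y^+=y-e(x^+). \tag{3.4}$$

To describe (3.1a), define a closed proper convex function on $\mathbb R^n\times\mathbb R^m$ by

$$h(u,z)=\begin{cases}\theta(u),&\text{if }u\in\mathcal X\text{ and }z=e(u),\\+\infty,&\text{otherwise.}\end{cases}$$

**Lemma 3.1** *If $x^+$ is given by (3.1a), then $p=(x^+,e(x^+))$ is the proximal point of $v$ for $(h,H)$.*

*Proof* The proximal point is $(u,e(u))$, where $u\in\mathcal X$ minimizes

$$\theta(u)+\frac12\|u-x\|_D^2+\frac s2\|e(u)-y\|^2.$$

The quadratic added to $\theta$ here and the one in (3.1a) both have Hessian $rI$. Both have gradient $A^T(e(x)-y)$ at $u=x$. They therefore differ by a constant. □

### 3.2 Connections with existing methods

Neither (3.4) nor the pair $(h,H)$ involves $t$. In the variables $(x,y)$, every member of the class is therefore the member $t=0$, started at $(x^0,\lambda^0+t\,e(x^0))$. In other words, $t$ affects the primal iterates only through the initial multiplier. This agrees with the insensitivity to $t$ that Ma and Ni observed numerically.

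The member $t=0$ is the linearized augmented Lagrangian method, that is, the proximal method of multipliers of Rockafellar (1976) with weight $D$. The relation between PDHG and linearized multiplier methods is well known (Esser et al. 2010; Chambolle and Pock 2011; Shefi and Teboulle 2014), and (3.2) expresses it for all $t$ at once.

Exchanging blocks between $p$ and $v-p$ is the idea behind the partial inverse of Spingarn (1983); see also Combettes (2018, Sect. 4.3). In that language, $v\mapsto v^+$ is the resolvent of the partial inverse of $\partial h$ with respect to $\mathbb R^n\times\{0\}$, in the inner product given by $H$. We borrow the idea but need no result from that theory.

### 3.3 Extension to inequality constraints

**Algorithm 2** (Ma and Ni 2018, for (1.2)). Compute $x^+$ by (3.1a) and set

$$\lambda^+=\max\{\lambda-(1+t)e(x^+)+t\,e(x),\ 0\}. \tag{3.5}$$

Equation (3.3) and Lemma 3.1 apply unchanged. For $t=1$, (3.5) says $\lambda^+=\max\{y-2e(x^+),0\}$. Adding $e(x^+)$, we obtain

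$$y^+=\max\{y-e(x^+),\ e(x^+)\},\qquad y-y^+=\min\{y-e(x^+),\ e(x^+)\}. \tag{3.6}$$

For the other values of $t$, the algorithm can fail.

*Example 3.2* Let $t\ne1$, and consider $\min\{\frac12x^2\mid x\ge-1\}$ with $\mathcal X=\mathbb R$, $A=1$ and $b=-1$. Then $\Omega^*=\{(0,0)\}$, and (3.1a) becomes

$$(1+r)x^{k+1}=rx^k+\lambda^k-\frac{1-t}{s}(x^k+1).$$

If $w^k\to(0,0)$, passing to the limit gives $t=1$. So Algorithm 2 does not converge to a point of $\Omega^*$, whatever $r$, $s$ and $w^0$ are. The rate bound (5.1) below fails as well, since $w^0=(0,0)$ gives $w^1\ne w^0$.

*Remark 1* Ma and Ni derive (3.1a) from their variational inequality by eliminating $\lambda^+$ with (3.1b). This equation is no longer available after projection, and only for $t=1$ is there nothing to eliminate.

## 4 Global convergence

In Sects. 4 and 5, *the method* means Algorithm 1 with any $t\in\mathbb R$, or Algorithm 2 with $t=1$. We write $Tw=w^+$.

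**Lemma 4.1** *Under (2.1), the method satisfies, for all $w$ and $w'$,*

$$\|Tw-Tw'\|_G^2+\|(w-Tw)-(w'-Tw')\|_G^2\le\|w-w'\|_G^2. \tag{4.1}$$

*Proof* Since (3.2) is affine, (3.3) shows that (4.1) is inequality (2.3) with $v^+$ and $(v')^+$ in place of $p$ and $p'$. By Lemma 3.1,

$$\begin{aligned}p&=(x^+,\ e(x^+)),&\qquad v-p&=(x-x^+,\ y-e(x^+)),\\ v^+&=(x^+,\ y^+),&\qquad v-v^+&=(x-x^+,\ y-y^+),\end{aligned}$$

and likewise for $v'$. The two rows have the same first blocks.

For Algorithm 1, (3.4) says that the second row is the first with its second blocks exchanged. As $H$ is block diagonal, the left side of (2.3) is unchanged.

For Algorithm 2, (3.6) says that the second blocks are sorted in each coordinate. This cannot increase the left side of (2.3), because the second block of $H$ is $sI$ and, for real numbers,

$$(\max\{a,c\}-\max\{a',c'\})^2+(\min\{a,c\}-\min\{a',c'\})^2\le(a-a')^2+(c-c')^2.$$

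Indeed, the two sides agree if the pairs are ordered alike, and otherwise the right side is larger by $2|a-c|\,|a'-c'|$. □

**Lemma 4.2** *The fixed points of $T$ are exactly the points of $\Omega^*$.*

*Proof* If $x^+=x$, then $\lambda-\lambda^+$ equals $e(x)$ in Algorithm 1 and $\min\{\lambda,e(x)\}$ in Algorithm 2. So $Tw=w$ if and only if $x^+=x$ and (2.2b) holds.

Under (2.2b) we have $(1-t)e(x)=0$ in both cases, so (3.1a) minimizes $\mathcal L(u,\lambda)+\frac r2\|u-x\|^2$ over $\mathcal X$. By the first assertion of Lemma 2.1, $x^+=x$ is then equivalent to (2.2a). □

The rest is the usual Fejér argument (cf. Bauschke and Combettes 2011, Chap. 5).

**Theorem 4.3** *Suppose that (2.1) holds and $\Omega^*\neq\emptyset$. From any starting point, the sequence $\{w^k\}$ generated by Algorithm 1 with any $t\in\mathbb R$, or by Algorithm 2 with $t=1$, converges to a point of $\Omega^*$.*

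*Proof* For every $w^*\in\Omega^*$, Lemmas 4.1 and 4.2 give

$$\|w^{k+1}-w^*\|_G^2+\|w^k-w^{k+1}\|_G^2\le\|w^k-w^*\|_G^2. \tag{4.2}$$

Hence $\{w^k\}$ is bounded, and summing over $k$ shows that $w^k-Tw^k\to0$. Let $\bar w$ be a cluster point. Since $T$ is continuous by (4.1), we have $T\bar w=\bar w$, so $\bar w\in\Omega^*$. By (4.2) with $w^*=\bar w$, the distance $\|w^k-\bar w\|_G$ is nonincreasing. It tends to zero along a subsequence, and therefore $w^k\to\bar w$. □

*Remark 2* Algorithm 2 can be repaired for every $t$ by replacing the threshold $0$ in (3.5) with $(1-t)e(x^+)$. Then (3.6) holds for all $t$. Consequently the pairs $(x^k,\ \lambda^k-(1-t)e(x^k))$ are iterates of Algorithm 2 with $t=1$. Under the assumptions of Theorem 4.3, they converge to a point of $\Omega^*$.

## 5 A worst-case $O(1/k)$ convergence rate

The rate needs no further lemma. The argument is the standard one for proximal iterations (cf. Brézis and Lions 1978).

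**Theorem 5.1** *Suppose that (2.1) holds and $\Omega^*\neq\emptyset$. Let $\{w^k\}$ be generated by Algorithm 1 with any $t\in\mathbb R$, or by Algorithm 2 with $t=1$. Then*

$$\|w^k-w^{k+1}\|_G^2\le\frac1{k+1}\|w^0-w^*\|_G^2\qquad\text{for all }k\ge0\text{ and }w^*\in\Omega^*. \tag{5.1}$$

*Proof* Applying (4.1) to $w^i$ and $w^{i+1}$ shows that $\|w^i-w^{i+1}\|_G$ is nonincreasing in $i$. Summing (4.2) then yields

$$(k+1)\|w^k-w^{k+1}\|_G^2\le\sum_{i=0}^k\|w^i-w^{i+1}\|_G^2\le\|w^0-w^*\|_G^2.\qquad\square$$

## 6 Conclusions

After a shift of the multiplier, each customized PPA of Ma and Ni for equality constraints is the same proximal step followed by an exchange of two blocks. When a saddle point exists and $rs>\|A^TA\|$, global convergence and the nonergodic rate both follow from Moreau's inequality, with the original norm and constant. For inequality constraints and $t=1$, sorting replaces the exchange and the same proof applies. For inequality constraints and $t\ne1$, the published algorithm can fail, and its projection step has to be modified.
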